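# Testing convex hypotheses in exponential families without convexity of the means

Claude

*Autonomous unpublished manuscript*

**MSC 2010 subject classifications:** 62F03, 62C20.

**Keywords and phrases:** Hypothesis testing, convex optimization, exponential families, minimax risk.

Goldenshluger, Juditsky and Nemirovski [5] obtained near-optimal tests of two convex hypotheses from a saddle-point problem. Agarwal [1] extended their method to exponential families with a smooth, strongly convex log-partition function, provided that the hypotheses have convex images in the mean parameter. This note removes that proviso and determines the cost of doing so. For bounded convex sets of natural parameters at distance $\delta$ in $\mathbb R^d$, the worst-case minimax risk with $n$ observations has exponent of exact order
$$\frac{n^2\delta^2}{n+d}.$$
Thus the dimension-free exponent $n\delta^2$ survives when $n\ge d$, and at a fixed separation order $\sqrt d$ observations are necessary and sufficient. For unbounded sets we give a test based on gradient descent that attains the same exponent in a restricted range. We also replace the upper and lower bounds of [1] by the exact limiting risk when $d=o(n)$.

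## 1. Setup

We observe $n$ independent draws from $P_\theta(d\omega)=\exp(\theta\cdot\omega-A(\theta))P(d\omega)$ on $\mathbb R^d$. This law has mean $\nabla A(\theta)$ and covariance $\nabla^2A(\theta)$. After rescaling, $L$-smoothness and $\lambda$-strong convexity of $A$ read
$$\kappa^{-1}I\preceq\nabla^2A\preceq I,\qquad \kappa=L/\lambda. \tag{1}$$
If they hold in a non-Euclidean norm, as [1] allows, the Hessian at one point defines a Euclidean structure in which (1) holds with $\kappa=(L/\lambda)^2$.

The hypotheses are $H_X:\theta\in X$ and $H_Y:\theta\in Y$, and $\delta=\operatorname{dist}(X,Y)$. The risk of a test is the sum of its two maximal error probabilities, and $\mathcal R_n$ is its infimum over all randomized tests. Put
$$h=\inf_{x\in X,\,y\in Y}\Big[\tfrac12A(x)+\tfrac12A(y)-A\big(\tfrac{x+y}2\big)\Big],$$
so that $e^{-h}$ is the supremum of the pairwise Hellinger affinities. If (1) holds on a convex set containing $X\cup Y$, Le Cam's two-point inequality gives
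$$\mathcal R_n\ge\tfrac12e^{-2nh}\ge\tfrac12e^{-n\delta^2/4}. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm and $\|\cdot\|_p$ for the $L^p$ norm. Closed balls are denoted by $\mathbb B$. The dot product is bilinear on $\mathbb C^d$. Constants $c,C>0$ are absolute and may change between occurrences.

## 2. Saddle-point guarantees and earlier work

Suppose that (1) holds on $\mathbb R^d$ and that $\nabla A(X)$ and $\nabla A(Y)$ are convex compact sets at distance $\Delta$. Then $\delta/\kappa\le\Delta\le\delta$, and Proposition 1 of [1], applied to $n$ observations, gives
$$\tfrac12e^{-\kappa n\Delta^2/4}\le\mathcal R_n\le2e^{-n\Delta^2/8}. \tag{3}$$
The upper bound comes from an affine detector. Convexity of the images does not follow from (1) and convexity of $X,Y$. In the example below, the convex hulls of the two images even meet, so by Jensen's inequality no affine detector has a nontrivial exponential risk bound.

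This obstacle also applies to the general theory of affine detectors of Juditsky and Nemirovski [7]. The recent finite-sample upper bounds of Vera-Sigüenza and Esposito [12] concern convex classes of probability laws, which our hypotheses generally are not.

Another approach is to estimate a linear functional of $\theta$ that separates $X$ from $Y$. Portnoy [10] analyzed maximum likelihood when $d^2=o(n)$. The closest results to ours are the debiasing theorems of Koltchinskii and Li [8], who treat exponential families explicitly, and of Chang and Kuchibhotla [4]. For functionals of smoothness $s$, the error in [8] is of order $n^{-1/2}+(d/n)^{s/2}$, and [4] also covers infinitely smooth functionals. These results concern dimensions below the sample size. We use a special property of the inverse of $\nabla A$ to reach dimensions up to order $n^2$.

## 3. Extension to convex sets of natural parameters

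Call a problem *$(\kappa,R)$-regular* if $X,Y$ are nonempty convex subsets of a ball $\mathbb B(\theta_0,R)$, and (1) holds on $\mathbb B(\theta_0,2\kappa R+1)$, which lies in the interior of the domain of $A$. Constants $c_*,C_*>0$ depend only on $\kappa$ and $R$.

**Proposition 1.** *Let $\kappa>1$ and $R>0$.*

1. *Every $(\kappa,R)$-regular problem satisfies, for all $n$,*
$$\mathcal R_n\le2\exp\Big(-c_*\frac{n^2\delta^2}{n+d}\Big).$$
2. *For all $d\ge2$ and $0<\delta\le c_*$, some $(\kappa,R)$-regular problem with separation $\delta$ satisfies, for all $n$,*
$$\mathcal R_n\ge\frac12\exp\Big(-C_*\frac{n^2\delta^2}{n+d}\Big).$$
*In this problem $X$ is a single point, whose mean lies in the convex hull of $\nabla A(Y)$.*

For $\delta\le c_*$, the worst-case number of observations needed for risk $\epsilon\le1/4$ is therefore of order
$$\frac{\ln(1/\epsilon)}{\delta^2}+\frac{\sqrt{d\ln(1/\epsilon)}}{\delta}.$$

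Our test approximates a separating functional by a polynomial in the mean and estimates that polynomial without bias, a familiar strategy in functional estimation [9]. A bounded $k$-linear form can have Hilbert–Schmidt norm of order $d^{(k-1)/2}$. The main point is that the derivatives arising here have norm only of order $d^{k/4}$. We prove this by finding a norm on power series that gradient descent keeps under control.

For a complex matrix $T$, let $\|T\|_{S_4}=\|TT^*\|_{\rm HS}^{1/2}$ be its Schatten 4-norm. For a scalar or $\mathbb C^d$-valued series $f(z)=\sum_{k\ge0}T_kz^{\otimes k}$, with each $T_k$ symmetric in its inputs, define
$$N(f)=\sum_{k\ge0}\|T_k\|_{S_4}.$$
This norm is complete, and $|f(z)|\le N(f)$ for $|z|\le1$. The Schatten norm is multiplicative under Kronecker products, and symmetrizing the inputs does not increase it. Hence $N(gf)\le N(g)N(f)$ for scalar $g$.

If (1) holds on $\mathbb B(\theta,1)$, the centered observation $\zeta=\omega-\nabla A(\theta)$ satisfies
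$$M(u):=\mathbb Ee^{u\cdot\zeta}\le e^{|u|^2/2}\qquad(u\in\mathbb R^d,\ |u|\le1). \tag{4}$$

**Lemma 1.** *Let $\zeta$ satisfy (4) and have covariance $\Sigma$. There are absolute constants $c_0\in(0,1/2)$ and $C_0$ such that $N(f)\le c_0$ implies*
$$N(M(f)-1)\le\tfrac12,\qquad N\Big(\frac{\nabla M(f)}{M(f)}-\Sigma f\Big)\le C_0N(f)^2.$$

*Proof.* By (4), $\|u\cdot\zeta\|_j\le Cj|u|$ for $j\ge2$ and $u\in\mathbb C^d$. Let $\zeta'$ be an independent copy of $\zeta$. Conditioning on $\zeta'$ and then applying Minkowski's inequality to the squared coordinates of $Q\zeta'$ gives
$$\|\zeta^TQ\zeta'\|_j\le Cj\,\big\||Q\zeta'|\big\|_j\le(Cj)^2\|Q\|_{\rm HS}.$$
For matrices $S_1,\dots,S_j$ with $d$ rows, Hölder's inequality now yields
$$\Big|\mathbb E\bigotimes_{i=1}^j\zeta^TS_i\Big|^2=\mathbb E\prod_{i=1}^j\zeta^TS_iS_i^*\zeta'\le(Cj)^{2j}\prod_{i=1}^j\|S_i\|_{S_4}^2.$$
Since $\|V\|_{S_4}=\sup\{\|S^TV\|_{\rm HS}:\|S\|_{S_4}\le1\}$, the same bound with $j+1$ factors shows that
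$$\Big\|\mathbb E\,\zeta\bigotimes_{i=1}^j\zeta^TS_i\Big\|_{S_4}\le(C(j+1))^{j+1}\prod_{i=1}^j\|S_i\|_{S_4}.$$
Expanding $f$, we see that $\mathbb E(\zeta\cdot f)^j/j!$ and $\mathbb E\,\zeta(\zeta\cdot f)^j/j!$ both have $N$-norm at most $(CN(f))^j$. Sum over $j\ge2$. For small $c_0$, both $M(f)-1$ and $\nabla M(f)-\Sigma f$ have norm at most $CN(f)^2$. Finally, invert $M(f)$ by a geometric series and use $\|\Sigma\|\le1$. □

Gradient descent for the equation $\nabla A(\vartheta)=m$ is
$$\vartheta_0(m)=\theta_0,\qquad\vartheta_{t+1}(m)=\vartheta_t(m)-\nabla A(\vartheta_t(m))+m. \tag{5}$$
Each real step contracts by the factor $1-1/\kappa$ on any convex set where (1) holds. We also allow complex $m$. Then $\nabla A$ means $\nabla Z/Z$, where $Z(\vartheta)=\int e^{\vartheta\cdot\omega}P(d\omega)$.

**Lemma 2.** *Let $m$ be real, and suppose that (1) holds on the unit ball about every $\theta_t=\vartheta_t(m)$. Put $u_t(\xi)=\vartheta_t(m+\xi)-\theta_t$ and $r=c/\kappa^2$, with $c$ small. Then $u_t$ is holomorphic near $\{|\xi|\le r\}$, and*
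$$N(f)\le r\quad\Longrightarrow\quad N(u_t\circ f)\le2\kappa N(f)\le c_0.$$

*Proof.* Let $M_t$ and $\Sigma_t$ be the centered moment generating function and the covariance of $P_{\theta_t}$. We have $u_0=0$ and
$$u_{t+1}(\xi)=u_t(\xi)-\frac{\nabla M_t(u_t(\xi))}{M_t(u_t(\xi))}+\xi. \tag{6}$$
Choose $c$ so that $2\kappa r\le c_0$ and $4C_0\kappa^2r\le1$. If the bound holds at time $t$, Lemma 1 gives
$$N(u_{t+1}\circ f)\le(1-1/\kappa)\,2\kappa N(f)+4C_0\kappa^2N(f)^2+N(f)\le2\kappa N(f).$$
Taking $f$ constant shows that no denominator in (6) vanishes when $|\xi|\le r$. □

For a symmetric $k$-linear form $b$, put
$$\nu(b)=\max\Big\{d^{-k/4}\|b\|_{\rm HS},\ \sup_{|z|\le1}|bz^{\otimes k}|\Big\}.$$
Let $|a|\le1$ and $|\xi_0|\le r/2$. The $k$th Taylor coefficient $b_k$ of $a\cdot u_t$ at $\xi_0$ satisfies
$$\nu(b_k)\le2\kappa r\,(2/r)^k. \tag{7}$$
For the Hilbert–Schmidt part, apply Lemma 2 to $f(z)=\xi_0+(r/2)d^{-1/4}z$. The other part is Cauchy's inequality.

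Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\zeta$. Write $U_k(b)$ for the average of $b[\zeta_{i_1},\dots,\zeta_{i_k}]$ over all tuples of distinct indices. For $p\ge2$, put
$$\gamma=\frac{p+\sqrt{pd}}n.$$

**Lemma 3.** *Assume (4), $\nu(b)\le1$ and $2\le p\le n/(2k)$. Then $\|U_k(b)\|_p\le(Ck\gamma)^{k/2}$. For $k=1$, also $\|U_1(b)\|_p\le C\sqrt{p/n}$.*

*Proof.* Let $\bar\zeta$ be the mean of $m=\lfloor n/k\rfloor\ge p$ copies of $\zeta$, and let $g$ be a standard Gaussian vector. Evaluating the moment generating function of $\bar\zeta$ at vectors of length $\sqrt{pm}\le m$ gives
$$\|u\cdot\bar\zeta\|_p\le C\sqrt{p/m}\,|u|\le Cm^{-1/2}\|u\cdot g\|_p.$$
This proves the claim for $k=1$. In general, $U_k(b)$ is the average of $b[\bar\zeta^{(1)},\dots,\bar\zeta^{(k)}]$ over all choices of $k$ disjoint blocks of size $m$. Replacing the block means by independent Gaussian vectors, one at a time, gives
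$$\|U_k(b)\|_p\le(Ck/n)^{k/2}\|b[g_1,\dots,g_k]\|_p.$$

For a seminorm $\Lambda$, Gaussian concentration gives $\|\Lambda(g)\|_p\le\mathbb E\Lambda(g)+C\sqrt p\max_{|v|\le1}\Lambda(v)$. Apply this to each argument in turn and move the maxima inside the expectations. This yields the standard chaos bound (see [2])
$$\|b[g_1,\dots,g_k]\|_p\le\sum_{J\subseteq\{1,\dots,k\}}(C\sqrt p)^{|J|}\ \mathbb E\max_{|v_i|\le1,\ i\in J}\big|b[v_J,g_{J^c}]\big|.$$
If $|J|\le k/2$, bound the expectation by $\|b\|_{\rm HS}\le d^{k/4}$. Otherwise bound it by $e^kd^{(k-|J|)/2}$, using polarization. In both cases the summand is at most $C^k(p+\sqrt{pd})^{k/2}$. □

*Proof of Proposition 1.*

1\. We may assume $\delta>0$. By convexity there is a unit vector $a$ with $a\cdot(x-y)\ge\delta$ on $X\times Y$. It suffices to estimate $a\cdot\theta$ with error less than $\delta/2$.

Put $\mu_0=\nabla A(\theta_0)$, $\mu=\nabla A(\theta)$ and $v=\mu-\mu_0$, so that $|v|\le R$. For real $m\in\mathbb B(\mu_0,2R)$, induction shows that the iterates (5) stay in $\mathbb B(\theta_0,2\kappa R)$. By Lemma 2,
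$$F(m)=a\cdot(\vartheta_D(m)-\theta_0)$$
is holomorphic and bounded by $2\kappa R+1$ on the complex $r$-neighborhood of $\mathbb B(\mu_0,2R)$. Choose $D$ with $Re^{-D/\kappa}\le\delta/8$. Then $|F(\mu)-a\cdot(\theta-\theta_0)|\le\delta/8$.

The Taylor series of $F$ at $\mu_0$ need not converge at $\mu$. We therefore map a disc into a thin strip, as in the interpolation method of [3]. For $\alpha\in(0,1)$, let
$$\chi(z)=\frac{\ln(1-\alpha z)}{\ln(1-\alpha)},\qquad\beta=\alpha^{-1/2}.$$
On $|z|\le\beta$ we have $|\arg(1-\alpha z)|\le\pi/2$ and $(1-\alpha)/2\le|1-\alpha z|\le2$. So we can fix $\alpha=\alpha(\kappa,R)$ such that $|\chi|\le2$ and $|\operatorname{Im}\chi|\le r/(2R)$ on this disc. Define
$$Q(v)=\frac1{2\pi i}\oint_{|z|=\beta}F(\mu_0+\chi(z)v)\sum_{j=0}^Kz^{-j-1}\,dz.$$
This is the sum of the first $K+1$ Taylor coefficients of $z\mapsto F(\mu_0+\chi(z)v)$. Since $\chi(0)=0$, it is a known real polynomial in $v$ of degree at most $K$. Since $\chi(1)=1$, we have $|Q(v)-F(\mu)|\le C_*\beta^{-K}$.

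Choose $K\le C_*\ln(2+1/\delta)$ to make this error at most $\delta/8$. As $\delta\le2R$, we also have $K\le C_*/\delta$. Differentiating under the integral and using (7), the Taylor coefficients $b_k$ of $Q$ at the true $v$ satisfy
$$\nu(b_k)\le\frac{\beta}{\beta-1}\,(4/r)^k\qquad(k\ge1).$$

Put $p=c_1n^2\delta^2/(n+d)$, where $c_1=c_1(\kappa,R)$ will be small. If $p<2$, the bound $\mathcal R_n\le2e^{-p/3}$ is trivial. Otherwise $\sqrt{p/n}\le\sqrt{c_1}\,\delta$ and $\gamma\le2\sqrt{c_1}\,\delta$. Hence $K\gamma\le C_*\sqrt{c_1}$, and in particular $2Kp\le n$.

Let $\widehat Q$ be obtained by replacing each homogeneous term of $Q$ by its U-statistic in the vectors $\omega_i-\mu_0$. Substituting $\omega_i-\mu_0=v+\zeta_i$ gives $\widehat Q-Q(v)=\sum_{k=1}^KU_k(b_k)$. By Lemma 3,
$$\|\widehat Q-Q(v)\|_p\le C_*\sqrt{p/n}+\sum_{k=2}^K(C_*k\gamma)^{k/2}\le C_*\big(\sqrt{p/n}+\gamma\big)\le\frac{\delta}{8e}$$
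for small $c_1$. By Markov's inequality, $\widehat Q$ estimates $a\cdot(\theta-\theta_0)$ to within $3\delta/8$ except with probability $e^{-p}$. Thus $\mathcal R_n\le2e^{-p}$.

2\. Let $s\le1/3$ be the reciprocal of an integer. Let $S$ be $s^2$ times a sum of $s^{-4}$ independent random signs, and put $V=1+s^3S\in[1-s,1+s]$. The base measure is the law of $(S,G)$, where $G\sim\mathcal N(0,VI_{d-1})$ given $S$. For $\theta=(\theta^1,\eta)$, the log-partition function is
$$A_0(\theta)=\tfrac12|\eta|^2+\psi(t),\qquad t=\theta^1+\tfrac12s^3|\eta|^2,\qquad\psi(t)=s^{-4}\ln\cosh(s^2t).$$
Its derivatives are
$$\nabla A_0=\big(\psi',(1+s^3\psi')\eta\big),\qquad\nabla^2A_0=\psi''\,(1,s^3\eta)^{\otimes2}+(1+s^3\psi')\operatorname{diag}(0,I).$$
We have $|\psi'|\le s^{-2}$, $|\psi'-t|\le s^4|t|^3$ and $0\le1-\psi''\le s^4t^2$. With $\varrho=s|\theta|$ we also have $s|t|\le\varrho+\varrho^2$. Therefore, uniformly in $d$,
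$$\|\nabla^2A_0-I\|\le Cs(1+\varrho)^4,\qquad|\nabla A_0-\theta|\le C(\varrho+\varrho^6). \tag{8}$$

Let $\tau=(\kappa-1)/(\kappa+1)$. Choose $s=s(\kappa,R)$ so that $\|\nabla^2A_0-I\|\le\tau$ on $\mathbb B(0,2\kappa R+1)$. Dividing the observations by $\sqrt{1+\tau}$ then gives (1). This multiplies natural parameters by a fixed factor between 1 and 2, so we may work before rescaling. Take
$$X=\{(\delta,0)\},\qquad Y=\{(0,\eta):|\eta|^2\le2\delta/s^3\}.$$
These convex sets are at distance $\delta$, and they lie in $\mathbb B(0,R/2)$ when $\delta\le c_*$.

We use the second moment method [6]. Draw $\eta$ with independent symmetric coordinates of equal magnitude, so that $|\eta|^2=2\delta/s^3$. Then $t=\delta$ under both hypotheses, so $S$ has the same law under both. Given $S$, the vector $G$ has law $\mathcal N(0,VI)$ under $H_X$ and $\mathcal N(V\eta,VI)$ under $(0,\eta)$.

Let $\eta'$ be an independent copy of $\eta$. The chi-square divergence of the resulting $n$-sample mixture from the law under $H_X$ satisfies
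$$1+\chi^2=\mathbb E\exp\Big(\sum_{i=1}^nV_i\,\eta\cdot\eta'\Big)\le\exp\Big(\frac{8n^2\delta^2}{s^6(d-1)}\Big).$$
The Bretagnolle–Huber inequality gives $\mathcal R_n\ge\frac12e^{-\mathrm{KL}}\ge\frac12(1+\chi^2)^{-1}$. Use this when $n\le d$, and use (2) when $n>d$. Finally, $\nabla A_0(\delta,0)$ is the midpoint of $\nabla A_0(0,\eta)$ and $\nabla A_0(0,-\eta)$. □

## 4. Extension to unbounded parameter sets

The constant in Proposition 1(1) deteriorates exponentially with $\kappa^2R$, and we make no claim that $\widehat Q$ is cheap to evaluate. When (1) holds globally, a different estimator addresses both points.

Define complex numbers $w_1,\dots,w_n$ by
$$\prod_{i=1}^n(1+w_iz)=\sum_{k=0}^n\frac{z^k}{k!}.$$
Taking logarithms gives the classical identities $\sum_iw_i=1$ and $\sum_iw_i^k=0$ for $2\le k\le n$. Moreover $|w_i|\le10/n$, because for $|z|\le n/10$ the omitted tail of the exponential series is at most $(e/10)^n<|e^z|$.

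Put $\ell=\lceil\ln(2n)\rceil$ and $D=\lceil10\kappa\ell\rceil$. Start (5) at $\theta_0=(\nabla A)^{-1}(\omega_0)$, where $\omega_0$ is one extra observation. With independent uniform permutations $\sigma_j$, define
$$\widehat\theta=\frac1{n^2}\sum_{j=1}^{n^2}\operatorname{Re}\,\vartheta_D\Big(\sum_{i=1}^nw_{\sigma_j(i)}\,\omega_i\Big),$$
and set $\widehat\theta=0$ if a denominator vanishes. The use of complex perturbations to cancel bias goes back at least to Stefanski [11]. The difficulty here is that the perturbation has length about $\sqrt{d/n}$, which may be far larger than the radius in Lemma 2.

Let $\Psi$ be the upper tail function of the standard normal law.

**Proposition 2.** *Consider families satisfying (1) on all of $\mathbb R^d$.*

1. *For arbitrary convex $X,Y$,*
$$\mathcal R_n\le2\exp\Big(-c\min\Big\{\frac{n^2\delta^2}{\kappa^6(n+d)},\ \frac n{\kappa^7d^{5/6}\ell^3}\Big\}\Big).$$
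*Given a separating hyperplane of maximal margin and the starting point $\theta_0$, the test uses $O(\kappa n^2\ell)$ evaluations of $\nabla A$ at complex points.*
2. *Fix $\kappa$. Consider any sequence of problems with $d/n\to0$, in each of which either $X,Y$ are convex or $\nabla A(X),\nabla A(Y)$ are convex. Then*
$$\mathcal R_n-2\Psi(\sqrt{2nh})\to0.$$
3. *For each $\kappa>1$ there is $c_\kappa>0$ with the following property. For all $d\ge2$ and $0<\delta\le c_\kappa/\ln^3d$, some family and some convex compact $X,Y$ at distance $\delta$ have $\mathcal R_n\ge1/4$ whenever $n\le c_\kappa\sqrt d/(\delta\ln^3d)$.*

The proof needs two more lemmas. In them $\mu=\nabla A(\theta)$, $\Sigma=\nabla^2A(\theta)$, $\zeta_i=\omega_i-\mu$ and $\xi=\sum_iw_i\zeta_i$. Inequality (4) now holds for all real $u$.

**Lemma 4.** *Let $\tau_k=(k/n)^{1/2}+d^{1/4}(k/n)^{3/4}$. For positive integers $k,q$ with $kq\le n$, and any matrix $T$ with $d^k$ columns,*
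$$\big\||T\xi^{\otimes k}|\big\|_{2q}\le\|T\|_{\rm HS}\,(C\tau_{kq})^k.$$

*Proof.* Replacing $T$ by $T^{\otimes q}$ reduces the claim to $q=1$. It then suffices to show that $\Gamma=\mathbb E\,\xi^{\otimes k}(\xi^{\otimes k})^*$ satisfies $\|\Gamma\|\le(C\tau_k)^{2k}$.

Let $\mathcal K_j$ be the $j$th cumulant tensor of $\zeta$. Lemma 1 with $f(z)=c_0d^{-1/4}z$ gives $N(\ln M(f))\le\ln2$, so $\|\mathcal K_j\|_{\rm HS}\le j!\,(Cd^{1/4})^j$. Also $\|\mathcal K_2\|\le1$. Viewed as a $d\times d^2$ matrix, $\mathcal K_3$ has operator norm at most $C\sqrt d$, since its contraction with any unit vector has operator norm at most $C$.

Expand $\Gamma$ by the moment–cumulant formula. A block with $j_1$ unconjugated and $j_2$ conjugated factors contributes $(\sum_iw_i^{j_1}\bar w_i^{j_2})\mathcal K_{j_1+j_2}$, which vanishes if $j_1j_2=0$. Up to permutations of rows and columns, each partition contributes the Kronecker product of its blocks. A block of size $j$ has operator norm at most $\beta_j$, where
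$$\beta_2=C/n,\qquad\beta_3=C\sqrt d/n^2,\qquad\beta_j=n\,j!\,(Cd^{1/4}/n)^j\quad(j\ge4).$$
By the exponential formula for set partitions, for every $t>0$,
$$\|\Gamma\|\le(2k)!\,t^{-2k}\exp\Big(\sum_{j\ge2}\beta_jt^j/j!\Big).$$
Take $t=ck/\tau_k$. Then $t^2/n\le c^2k$ and $t^4d/n^3\le c^4k$, and the geometric mean of these bounds gives $t^3\sqrt d/n^2\le c^3k$. Also $td^{1/4}/n\le c$. For small $c$ the sum in the exponent is at most $k$, which proves the claim. □

**Lemma 5.** *Let $2\le p\le cn/(\kappa^7d^{5/6}\ell^3)$, let $a\in\mathbb R^d$ with $|a|\le1$, and put $\bar\zeta=n^{-1}\sum_{i=1}^n\zeta_i$. For every $\theta$, with probability at least $1-4e^{-p}$,*
$$\big|a\cdot(\widehat\theta-\theta-\Sigma^{-1}\bar\zeta)\big|\le C\kappa^3\gamma.$$

*Proof.* Except with probability $e^{-p}$, we have $|\theta_0-\theta|\le\kappa|\zeta_0|\le C\kappa\sqrt{pd}\le n$. Condition on such a $\theta_0$, and use the notation of Lemma 2 with $m=\mu$. Write $u_t(z)=\sum_{k\ge1}T_{t,k}z^{\otimes k}$.

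We have $|\theta_t-\theta|\le n(1-1/\kappa)^t$. The Hessian of $A$ is $C$-Lipschitz, because third central moments are bounded. Differentiating (6) gives
$$T_{t+1,1}-\Sigma^{-1}=(I-\Sigma_t)(T_{t,1}-\Sigma^{-1})+(\Sigma-\Sigma_t)\Sigma^{-1}.$$
Consequently
$$|\theta_D-\theta|\le1/n,\qquad\|T_{D,1}-\Sigma^{-1}\|\le C\kappa nDe^{-(D-1)/\kappa}\le1/n. \tag{9}$$

*Bounds on Taylor coefficients.* Choose large absolute constants, in the order written, and put
$$q=\lceil p\rceil+5\ell,\qquad\rho_k=C\kappa^2d^{1/4}\tau_{kq},\qquad B^2=C\kappa^2(\ell+qd/n),\qquad K=\lceil CDB^2\rceil.$$
The assumption on $p$ gives $\varepsilon:=qd^{5/6}/n\le Cc\,\kappa^{-7}\ell^{-2}$. Direct substitution yields
$$Kqd^{2/3}/n\le C\kappa^3\ell^2\varepsilon,\qquad\rho_K^2\le C\kappa^7\ell^2\varepsilon,\qquad d^{1/4}\rho_1^2\le C\kappa^4\varepsilon. \tag{10}$$
All three quantities are as small as we wish when $c$ is small.

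Apply Lemmas 1 and 2 with $f(z)=rd^{-1/4}z$. They bound $\|T_{t,k}\|_{S_4}$ by $(d^{1/4}/r)^k$, and give the same bound for the Hilbert–Schmidt norm of the $k$th Taylor coefficient $m_{t,k}$ of $M_t\circ u_t$. Also $\|T_{t,k}\|_{\rm HS}\le d^{1/4}\|T_{t,k}\|_{S_4}$. By Lemma 4, sub-Gaussianity and Markov's inequality, except with probability $Cn^2e^{-2q}$,
$$|\xi|\le C\sqrt{qd/n},\qquad|T_{t,k}\xi^{\otimes k}|\le d^{1/4}\rho_k^k,\qquad|m_{t,k}\xi^{\otimes k}|\le\rho_k^k$$
for all $t\le D$ and $1\le k\le K$. Work on this event.

Since $\rho_k\le\min(k\rho_1,\rho_K)$, we have $\sum_{k=2}^K(2\rho_k)^k\le C\rho_1^2$. Together with $\|T_{t,1}\|\le2\kappa$ and (10), this gives two bounds on the disc $|z|\le2$:

- the degree-$K$ Taylor polynomial of $u_t(z\xi)$ is bounded by $B-1$;
- the degree-$K$ Taylor polynomial of $M_t(u_t(z\xi))-1$ is bounded by $1/4$.

*Analytic continuation.* Put $R_j=2^{1-j/(2D)}$. Consider a function that is holomorphic and bounded by $Ce^{B^2}$ on $|z|\le R_j$. By Cauchy's inequality, on $|z|\le R_{j+1}$ it differs from its degree-$K$ Taylor polynomial by at most
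$$CDe^{B^2}2^{-K/(2D)}\le1/(4n). \tag{11}$$

We claim that $u_t(z\xi)$ is holomorphic and bounded by $B$ on $|z|\le R_{2t}$, with no vanishing denominator in the first $t$ steps. This is clear for $t=0$. Suppose it holds at time $t$. Since $|M_t(u)|\le e^{|u|^2/2}$ on $\mathbb C^d$, both $M_t(u_t(z\xi))$ and $\nabla M_t(u_t(z\xi))$ are bounded by $Ce^{B^2}$ on that disc.

By (11), $|M_t(u_t(z\xi))-1|\le1/2$ on $|z|\le R_{2t+1}$. Then (6) shows that $u_{t+1}(z\xi)$ is holomorphic and bounded by $Ce^{B^2}$ there. A second use of (11) bounds it by $B$ on $|z|\le R_{2t+2}$, which proves the claim. Since $R_{2D}=1$, the last step also gives
$$\Big|u_D(\xi)-\sum_{k=1}^KT_{D,k}\xi^{\otimes k}\Big|\le1/n. \tag{12}$$
Each $\xi_j=\sum_iw_{\sigma_j(i)}\zeta_i$ has the law of $\xi$. So (12) holds for all $n^2$ of them, except with probability $Cn^4e^{-2q}\le e^{-p}$.

*Averaging.* We now drop the restriction to that event. Put $b_k=a^TT_{D,k}$ and $W_j=\sum_{k=1}^Kb_k\xi_j^{\otimes k}$. The forms $b_k$ are real, and Lemma 4 gives $\|W_j\|_p\le\sum_k\rho_k^k\le1$.

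The permutation average of $w_{\sigma(i_1)}\cdots w_{\sigma(i_k)}$ is a homogeneous symmetric polynomial of degree $k\le n$. Expand it in power sums. At our weights only $(\sum_iw_i)^k$ survives, and this is the only product of power sums that contains $w_1\cdots w_k$. Comparing coefficients of that monomial shows that the average is $(n-k)!/n!$ for distinct indices and zero otherwise. Therefore
$$\mathbb E[W_j\mid\text{data}]=\sum_{k=1}^KU_k(b_k).$$
By the Marcinkiewicz–Zygmund inequality, applied conditionally on the data, $n^{-2}\sum_jW_j$ is within $C\sqrt p/n$ of this sum in $L^p$.

Finally, $K\kappa^4\gamma\le C\rho_K^2$ is small. Lemma 3, (7) and (9) give
$$\Big\|\sum_{k=1}^KU_k(b_k)-a\cdot\Sigma^{-1}\bar\zeta\Big\|_p\le\frac Cn+2\kappa r\sum_{k=2}^K(Ck\gamma/r^2)^{k/2}\le C\kappa^3\gamma.$$
Apply Markov's inequality to these last two $L^p$ bounds, and combine them with (9) and (12). □

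*Proof of Proposition 2.*

1\. Reserving one observation for $\theta_0$ changes only the constants, and the claim is trivial for $n=1$. Let $p$ be a small constant times the minimum in the statement. We may assume $p\ge2$. Take a unit vector $a$ that separates $X$ and $Y$ with margin $\delta$.

Except with probability $e^{-p}$, we have $|a\cdot\Sigma^{-1}\bar\zeta|\le C\kappa\sqrt{p/n}$. Since $p\le n$, Lemma 5 gives
$$|a\cdot(\widehat\theta-\theta)|\le C\kappa^3\sqrt{p(n+d)}/n<\delta/2$$
except with probability $5e^{-p}$. Hence $\mathcal R_n\le\min(1,10e^{-p})\le2e^{-p/4}$.

2\. If $h=0$, then $\mathcal R_n=1$, so assume $h>0$. Let $\widetilde\mu$ be the mean of the first $m=\lceil\sqrt{nd}\rceil=o(n)$ observations. Put $\varrho=(d/m)^{1/4}$, $\widetilde\theta=(\nabla A)^{-1}(\widetilde\mu)$ and $\widetilde\Sigma=\nabla^2A(\widetilde\theta)$. Then $\varrho\to0$, and by Chebyshev's inequality $|\widetilde\mu-\mu|\le\varrho$ with probability tending to one, uniformly in $\theta$. On $\mathbb B(\widetilde\theta,\kappa\varrho)$ the Hessian differs from $\widetilde\Sigma$ by $o(1)$ in operator norm.

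If $X,Y$ are convex, intersect them with this ball. If instead their images are convex, intersect the images with $\mathbb B(\widetilde\mu,\varrho)$. When an intersection is empty, accept the other hypothesis.

Otherwise, Taylor's formula and the definition of $h$ show that the two intersections are at distance at least $(1-o(1))\sqrt{8h}$. The distance is taken in the norm defined by $\widetilde\Sigma$ in the first case and by $\widetilde\Sigma^{-1}$ in the second. Choose a functional of dual norm one that separates them with this margin.

Estimate this functional from the remaining observations. In the first case use Lemma 5, with $p\to\infty$ so slowly that $\sqrt n\,\gamma\to0$. In the second case use the sample mean. By the Berry–Esseen theorem, $\sqrt n$ times the error converges uniformly to $\mathcal N(0,1)$. Thresholding at the midpoint gives risk at most $2\Psi(\sqrt{2nh})+o(1)$.

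For the converse, pass to a subsequence with $nh\to t\in[0,\infty]$. The case $t=\infty$ is trivial. Otherwise choose pairs $(x,y)$ within $o(1/n)$ of the infimum defining $h$, so that $|x-y|=O(n^{-1/2})$. If $t=0$, the total variation distance between their $n$-fold products tends to zero. If $t>0$, the log-likelihood ratio converges to $\mathcal N(\pm4t,8t)$ under the two laws, so the optimal two-point risk tends to $2\Psi(\sqrt{2t})$.

3\. Use the construction in Proposition 1(2), and add $e^{-\ell_0}\mathcal N(0,(1+3s)I_d)$ to its base measure, where $\ell_0=\ln(100d)$. Then $e^A=e^{A_0}+e^{A_1}$ with $A_1(\theta)=(1+3s)|\theta|^2/2-\ell_0$. Writing $\pi=e^{A_0-A}$, we have
$$\nabla^2A=\pi\nabla^2A_0+(1-\pi)\nabla^2A_1+\pi(1-\pi)(\nabla A_0-\nabla A_1)^{\otimes2}.$$
Since $A_0\le(1+s)|\theta|^2/2$, we have $\pi\le\min(1,e^{\ell_0-\varrho^2/s})$, where $\varrho=s|\theta|$. Hence $\pi\varrho^j\le C(s\ell_0)^{j/2}$ for $j\le12$. If $s\ell_0\le1$, then (8) gives $\|\nabla^2A-I\|\le Cs\ell_0$ everywhere. Taking $s$ to be a small multiple of $1/\ell_0$, depending on $\kappa$, and rescaling as before gives (1) on $\mathbb R^d$.

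For $\delta\le s^3/2$, the sets $X,Y$ lie in the unit ball. There $A_0\ge0$, so $1-\pi\le e^{1-\ell_0}\le0.03/d$. For $n\le d$, the added component thus changes each $n$-sample law by at most $0.03$ in total variation. It follows that
$$\mathcal R_n\ge\tfrac12\exp\Big(-\frac{8n^2\delta^2}{s^6(d-1)}\Big)-0.06\ge\tfrac14$$
in the stated range. For $n>d$ in that range, $n\delta^2\le n^2\delta^2/d$ is small, and (2) applies. □

Proposition 1 settles the bounded case up to constants in the exponent, jointly in $n$, $d$ and $\delta$. Proposition 2(2) also sharpens [1] under its own assumptions: when $d=o(n)$, the factor $\kappa$ between the exponents in (3) disappears at every fixed risk level. That dimension condition is sharp up to logarithms, since part 3 contradicts the limit formula when $d\approx n\ln^7n$.

One question remains open. For unbounded sets, with $\kappa$ and the risk level fixed, our upper bound on the sample size is $\delta^{-2}+\sqrt d/\delta+d^{5/6}$, up to logarithms. It matches the lower bound, again up to logarithms, when $\delta\le d^{-1/3}$. We do not know whether the last term can be removed.
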